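\documentclass[reprint,nofootinbib,notitlepage,amsmath,amssymb,aps,pra,onecolumn]{revtex4-1}
\usepackage{amsthm,hyperref}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle #1|}
\def\kb#1{|#1\rangle\!\langle #1|}
\def\cH{\mathcal{H}}
\def\cV{\mathcal{V}}
\def\Tr{\mathrm{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Learning Harmony Operators for Linear Languages from Quantum Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a polynomial-time quantum algorithm that learns a Harmony operator for any weighted linear context-free grammar. The training data are copies of the normalized superposition of all sentences of length $n$, in which the amplitude of a sentence is the summed weight of its derivations. The weights may be arbitrary complex numbers, the grammar may be ambiguous, and the learner is told only a bound on the number of nonterminals. The learned operator is a sum of few-body terms with an inverse-polynomial spectral gap, and it yields a polynomial-size circuit that prepares the sentence state. Some of these states require exponential bond dimension as tensor networks on every binary tree, so they lie outside the reach of tomography based on a single tree. The proof shows that every such state can be routed as a flow through the dominant eigenspaces of its own reduced density matrices. The data must be pure and inverse-polynomially close to a state of the class, and the algorithm does not recover the rules of the grammar.
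\end{abstract}
\maketitle

\section{Introduction}

This paper shows that a quantum computer can efficiently learn a Harmony operator for every linear context-free language, given superpositions of its sentences weighted by their derivations. The question comes from Wiebe, Bocharov, Smolensky, Troyer and Svore~\cite{wiebe}. They encode sentences in a Fock space, describe a language by a Hermitian Harmony operator whose principal eigenvectors are grammatical, and propose to infer that operator from quantum data. Their training bounds assume an oracle for Gibbs states and a strongly convex objective. This leaves open which languages can be learned in polynomial time from the data alone.

For regular languages the answer follows from tomography, since their superpositions are matrix product states~\cite{cramer}. That method has been extended to agnostic learning~\cite{bakshi}, to tensor networks on a known graph~\cite{caro}, to proper learning~\cite{cedillo} and to combinations of matrix product states with bounded coefficients~\cite{extent}. An unknown tree can also be recovered under a gap assumption~\cite{cohen}. Context-free rules, on the other hand, produce highly entangled states~\cite{gopal}, and different sentences have different parse trees. There need not be any one tree whose cuts have small Schmidt rank. With classical data, efficient algorithms are known for restricted families such as the substitutable languages~\cite{clark}, while even probabilistic finite automata are hard to learn with an evaluator if noisy parity is hard~\cite{kearns}.

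We treat the linear grammars, in which every rule has at most one nonterminal on its right-hand side. They express unbounded center embedding and finite-state transduction, and they include the $A^n.B^n$ grammar of Ref.~\cite{wiebe}. Our main result, Theorem~\ref{thm:main}, learns the length-$n$ sentence state of any such grammar with $m$ nonterminals and $d$ letters, to infidelity $\epsilon$, in time $\mathrm{poly}(n,m,d,1/\epsilon)$. The data must be a pure state within distance $\sqrt{\epsilon}/(160n^3)$ of the sentence state. We assume nothing about ambiguity, identifiability, or cancellations among the weights. To our knowledge no polynomial-time algorithm was known for this class, even for unambiguous grammars.

Section~\ref{sec:grammars} defines the states and shows that they are not tree tensor networks of small bond dimension. Section~\ref{sec:flows} proves the structural theorem behind the algorithm: the state flows from the whole sentence to the empty interval, one letter at a time, through subspaces that can be read off the data. Section~\ref{sec:harmony} turns conservation of this flow into a Harmony operator, and Section~\ref{sec:learning} learns the coefficients of that operator.

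Several ingredients are borrowed. Dominant eigenspaces of reduced states are the basic tool of Ref.~\cite{cramer}. Flows serve as witnesses for quantum walks in Ref.~\cite{belovs}, and our operator resembles a history-state Hamiltonian~\cite{kitaev}. Cutting derivations at a chosen stage is familiar from lower bounds for non-commutative skew circuits~\cite{lms}, which are the algebraic counterpart of linear grammars.

\section{Linear Grammars in Fock Space}
\label{sec:grammars}

Fix an alphabet $\Sigma$ of $d\ge2$ fillers and $n\ge2$ positional roles. As in Ref.~\cite{wiebe}, a role is either empty or bound to one filler. For $X\subseteq[n]$ let $F_X=(\mathbb{C}^d)^{\otimes X}$ be the space in which exactly the roles of $X$ are bound. Thus $F_\emptyset=\mathbb{C}$ is spanned by the vacuum $\Omega$. We write $X^c=[n]\setminus X$ and $(i,j]=\{i+1,\ldots,j\}$. Tensor factors are identified by their roles, and identity factors are often omitted. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

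\begin{definition}
A weighted linear grammar has $m$ nonterminals, one of which is the start symbol, and rules
\[
N\to aN',\qquad N\to N'a,\qquad N\to\text{empty string}\qquad(a\in\Sigma).
\]
Each rule has a complex weight, which may depend on the numbers of letters already written on the left and on the right. The weight of a derivation is the product of the weights of its rules. Let $W(w)$ be the total weight of the derivations of $w$. The sentence state of length $n$ is the normalization of $\sum_{w\in\Sigma^n}W(w)\ket{w}$, which we assume to be nonzero.
\end{definition}

Amplitudes are summed over derivations as in the quantum grammars of Moore and Crutchfield~\cite{moore}. A rule that writes several letters can be split into a chain of these rules. For an unambiguous grammar, unit weights give the uniform superposition over the grammatical sentences. If the grammar is also probabilistic, the square roots of the rule probabilities give the usual quantum example $\sum_w\sqrt{p(w)}\ket w$, where $p$ is conditioned on length $n$.

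A weighted two-tape automaton gives a state $\sum_{u,v}W(u,v)\ket{u}\ket{v}$ for given lengths of $u$ and $v$. After the roles of $v$ are reversed, this too is a sentence state. Our results therefore cover transductions with hidden alignments, and the copy language.

The next theorem shows that no choice of tree makes all of these states weakly entangled.

\begin{theorem}
\label{thm:notree}
Let $k$ be a positive multiple of $6$ and $n=5k-1$. There is an unambiguous linear grammar with $O(n)$ nonterminals and three letters whose sentence state $\phi$ has the following property. If a unit vector $\chi$ is a tensor network of bond dimension $D$ on any tree of maximum degree three, with the roles placed at the leaves in any order, then
\[
|\langle\chi|\phi\rangle|\le\sqrt{11/12}+\sqrt{kD}\,2^{-k/48}.
\]
\end{theorem}
\begin{proof}
Take the sentences $\#^c\,u\,u^{R}\,\#^{k-1-c}$ with $0\le c<k$ and $u\in\{0,1\}^{2k}$. A grammar can count out the $k-1$ padding symbols, left ones first, and then write the palindrome. With unit weights $\phi=k^{-1/2}\sum_c\phi_c$. The $\phi_c$ are orthonormal, and $\phi_c$ has a Bell pair between roles $i$ and $2c+4k+1-i$ for each $c<i\le c+2k$.

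Let $I$ be the set of $k/2$ even numbers in $(k,2k]$. Some edge of the tree has at least $k/6$ elements of $I$ on each side, so it separates $k/6$ disjoint pairs $\{i,i'\}\subset I$. As $c$ varies, $i$ and $i'$ have at least $k/2$ Bell partners in common, and each common partner is separated from one of them. Hence the Bell pair at $i$ in $\phi_c$ is cut for at least $k^2/12$ choices of $(i,c)$ with $i\in I$.

Each $c$ accounts for at most $k/2$ of these choices. So at least $k/12$ values of $c$ have $k/24$ or more cut pairs. For these values $|\langle\chi|\phi_c\rangle|\le\sqrt D\,2^{-k/48}$, since $\chi$ has Schmidt rank at most $D$ across the edge. The rest of $\phi$ has norm at most $\sqrt{11/12}$.
\end{proof}

\section{Flows between Intervals}
\label{sec:flows}

During a derivation, the roles that are still empty form an interval. We record its possible changes in a directed graph. The vertices are the nonempty intervals of $[n]$ and the empty set. Every nonempty interval $Y$ has two outgoing edges $e:Y\to Y'$. The left edge deletes its first role and the right edge deletes its last role. A singleton thus has two parallel edges to $\emptyset$.

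A \emph{flow of $\phi$} assigns a vector $f_e\in F_{[n]}$ to each edge. The vectors leaving $[n]$ must sum to $\phi$, and inflow must equal outflow at every other nonempty interval. It follows that the vectors entering $\emptyset$ sum to $\phi$.

The grammar supplies an obvious flow, in which $f_e$ is the sum of the derivations that use $e$. A learner cannot use it. Its vectors may be huge and cancel each other, and they need not lie in the supports of the reduced states of $\phi$. We construct another flow, in which each $f_e$ is obtained from $\phi$ itself by a small operator acting \emph{outside} the interval. We need one fact about projectors, which holds however small the angles between their ranges are.

\begin{lemma}
\label{lem:proj}
Let $a\le a'$ and $b$ be orthogonal projectors on a finite-dimensional space, and let $c$ be the projector onto $\operatorname{ran}a+\operatorname{ran}b$. Then $\|(a'-a)c\|_2^2\le\Tr(a'b)$.
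\end{lemma}
\begin{proof}
Choose an orthonormal basis $x_r$ of $\operatorname{ran}b$ that diagonalizes $bab$. Put $p_r=\|ax_r\|^2$ and $p'_r=\|a'x_r\|^2\le1$. The vectors $y_r=(1-a)x_r/\sqrt{1-p_r}$ with $p_r<1$ form an orthonormal basis of $\operatorname{ran}(c-a)$. Since $(a'-a)a=0$,
\[
\|(a'-a)c\|_2^2=\sum_{r:\,p_r<1}\|(a'-a)y_r\|^2=\sum_{r:\,p_r<1}\frac{p'_r-p_r}{1-p_r}\le\sum_rp'_r=\Tr(a'b).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:flow}
Let $\phi$ be the sentence state of a weighted linear grammar with at most $m$ nonterminals. For each edge $e:Y\to Y'$ there is an operator $O_e$ on $F_{Y^c}$ with
\[
\|O_e\|\le1,\qquad\|O_e\|_2\le mn\sqrt d,
\]
such that the vectors $f_e=O_e\phi$ form a flow of $\phi$.
\end{theorem}
\begin{proof}
For $0\le i\le j\le n$ and a nonterminal $N$, consider the vector in $F_{(i,j]^c}$ whose amplitude at $(u,v)$ is the total weight of the partial derivations of $uNv$, where $|u|=i$ and $|v|=n-j$. Let $B_{ij}$ be the span of these vectors over $N$, so that $\dim B_{ij}\le m$. Put
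\[
E_{ij}=F_{(i,j]}\otimes B_{ij}\subseteq F_{[n]},
\]
and put $E_{ij}=0$ if $i<0$ or $j>n$. Then $E_{0n}=F_{[n]}$. Grouping derivations by their last rule gives
\begin{equation}
E_{ij}\subseteq E_{i-1,j}+E_{i,j+1}\quad\text{for }(i,j)\ne(0,n),\qquad\phi\in\sum_{c=0}^nE_{cc}.
\label{eq:rec}
\end{equation}

Let $A_{ij}$ be the projector onto $\sum_{j'\ge j}E_{ij'}$, with $A_{i,n+1}=0$. We use three properties of these projectors.

\emph{(i) For $j\le n$ we have $A_{0j}=1$, and $A_{ij}\le A_{i-1,j}$ when $1\le i\le j$.} The first claim holds because $E_{0n}=F_{[n]}$. The second follows from~\eqref{eq:rec} by downward induction on $j$.

\emph{(ii) $A_{ij}-A_{i,j+1}$ is the identity on $F_{(i,j]}$ tensored with a projector of rank at most $m$.} Indeed, every $E_{ij'}$ with $j'\ge j$ is $F_{(i,j]}$ tensored with a subspace of $F_{(i,j]^c}$. Adding $B_{ij}$ raises the dimension of the sum of these subspaces by at most $m$.

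\emph{(iii) For $1\le i<j\le n$,}
\begin{equation}
\phi\in\operatorname{ran}A_{ij}+\sum_{i'<i}E_{i'j}.
\label{eq:support}
\end{equation}
To see this, let $\mathcal D$ consist of the pairs $(i,j')$ with $j'\ge j$ and the pairs $(i',j)$ with $i'<i$. Consider a path from $(0,n)$ to some $(c,c)$ whose steps raise the first index or lower the second by one. Since $c\ge i$ or $c\le j$, at some first time its first index equals $i$ or its second equals $j$. At that time it lies in $\mathcal D$. Now start from $\sum_cE_{cc}$ and repeatedly apply the inclusion in~\eqref{eq:rec} to every nonzero term whose index is outside $\mathcal D$. This traces such paths backwards, so it ends with terms indexed by $\mathcal D$ only.

We assign to the left and right edges leaving a nonempty interval $(i,j]$ the vectors
\[
\ell_{ij}=(A_{ij}-A_{i,j+1})\phi,\qquad r_{ij}=(A_{i-1,j}-A_{ij})\phi,
\]
with $r_{0j}=0$. For $i\ge1$, the inflow $\ell_{i-1,j}+r_{i,j+1}$ and the outflow $\ell_{ij}+r_{ij}$ both equal $(A_{i-1,j}-A_{i,j+1})\phi$, where $r_{i,n+1}=0$. For $i=0$, property (i) gives $\ell_{0n}=\phi$ and $\ell_{0j}=0$ for $j<n$. So these vectors form a flow of $\phi$. On left edges, (ii) supplies $O_e$, with $\|O_e\|_2\le\sqrt m$.

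It remains to treat the right edge leaving $Y=(i,j]$ when $i\ge1$. The projectors $A_{ij}$ and $A_{i-1,j}$, and the projector onto $\sum_{i'<i}E_{i'j}$, all act as the identity on $F_Y$. Call their factors on $F_{Y^c}$ respectively $a$, $a'$ and $b$, and define $c$ as in Lemma~\ref{lem:proj}. By~\eqref{eq:support} we have $c\phi=\phi$. Hence $r_{ij}=O_e\phi$ for the contraction $O_e=(a'-a)c$, and it suffices to bound $\Tr(a'b)$.

Telescoping (ii) writes $a'$ as a sum of at most $mn$ operators $\kb q\otimes1$, where $q$ is a unit vector on $(i-1,j']^c$ for some $j'\ge j$. The same argument, applied to the increasing sums $\sum_{i''\le i'}E_{i''j}$, writes $b$ as a sum of at most $mn$ operators $\kb{q'}\otimes1$, where $q'$ is a unit vector on $(i',j]^c$ for some $i'<i$. Together, the roles of $q$ and $q'$ cover all of $Y^c$ except role $i$. Let $\varrho$ and $\varrho'$ be their reduced states on the roles they share. Taking the trace over $F_{Y^c}$,
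\[
\Tr\big[(\kb q\otimes1)(\kb{q'}\otimes1)\big]=d\,\Tr(\varrho\varrho')\le d.
\]
Therefore $\|O_e\|_2^2\le\Tr(a'b)\le dm^2n^2$.
\end{proof}

The operators $O_e$ depend on the unknown grammar, and the algorithm never computes them. Their existence guarantees that a flow survives when the small eigenvalues of every reduced state are discarded.

\section{Harmony operators}
\label{sec:harmony}

We now build an operator that penalizes any failure of conservation. Each edge carries two vectors, one at each end. In both, the letters outside the interval are stored explicitly, and the contents of the interval are represented in a hidden space.

\begin{definition}
\label{def:K}
Let $\cV$ be a finite-dimensional space, let $\Omega\in\cV$, and let $T_{e,a}$ be an operator on $\cV$ for each edge $e$ and letter $a$. A configuration $g$ consists of a sentence component $x\in F_{[n]}$ and, for each edge $e:Y\to Y'$, vectors
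\[
g_e^+\in\cV\otimes F_{Y^c},\qquad g_e^-\in\cV\otimes F_{(Y')^c}.
\]
The configuration space is the orthogonal direct sum of these sectors. Put $T_e=\sum_aT_{e,a}\otimes\bra a$, where $\bra a$ acts on the role deleted by $e$. The penalty operator $K[T,\Omega]$ has the quadratic form
\begin{align}
K(g)={}&\sum_e\Big(\|g_e^+\|^2+\|g_e^-\|^2-2\operatorname{Re}\langle g_e^+|T_eg_e^-\rangle\Big)\nonumber\\
&+\sum_{Y\ne\emptyset,[n]}\Big\|\sum_{e\text{ into }Y}g_e^--\sum_{e\text{ out of }Y}g_e^+\Big\|^2+\Big\|\sum_{e\text{ into }\emptyset}g_e^--\Omega\otimes x\Big\|^2.
\label{eq:K}
\end{align}
The Harmony operator with bonus $\mu$ is $\cH=\mu\Pi_{\rm sent}-K$, where $\Pi_{\rm sent}$ projects onto the sentence component.
\end{definition}

This operator has a direct Fock-space form. Add one hidden role whose filler names a sector and, for edge sectors, a basis vector of $\cV$. The configuration space is the subspace in which the empty visible roles are those prescribed by the hidden filler. Each term of $\cH$ replaces the hidden filler and binds or unbinds at most one visible filler. It is therefore a product of at most three binding and unbinding operators. There are $\mathrm{poly}(n,d,\dim\cV)$ terms.

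The data determine a natural choice of parameters. Let $\psi\in F_{[n]}$ be a unit vector, let $\rho_Y$ be its reduced state on $Y$, and fix $0<\tau<1$. Let $P_Y$ project onto the span $V_Y$ of the eigenvectors of $\rho_Y$ with eigenvalue above $\tau$. Then $V_{[n]}=\mathbb C\psi$, $V_\emptyset=\mathbb C\Omega$ and $\dim V_Y\le1/\tau$. Take $\Omega$ to be the vacuum, and set
\begin{equation}
\cV=\bigoplus_YV_Y,\qquad T_{e,a}v=P_Y(\ket a\otimes v)\quad\text{for }e:Y\to Y',\ v\in V_{Y'},
\label{eq:ideal}
\end{equation}
with $T_{e,a}=0$ on the other summands. On $V_{Y'}\otimes F_{(Y')^c}\subseteq F_{[n]}$ the map $T_e$ is just $P_Y$, so $\|T_e\|\le1$.

Write $g_{\rm top}$ for the part of $g$ formed by the two vectors $g_e^+$ with $e$ leaving $[n]$. No visible role is bound in these two sectors.

\begin{lemma}
\label{lem:ideal}
Let $K$ have the parameters~\eqref{eq:ideal}.
\begin{enumerate}
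\item[(a)] For every configuration $g$ there is $s\in\mathbb C\psi$ with $\|s\|\le\sqrt2\|g_{\rm top}\|$ and $\|x-s\|^2\le3n^2K(g)$.
\item[(b)] Suppose that $\|\psi-\phi\|\le\kappa$ for some $\phi$ as in Theorem~\ref{thm:flow}, and put $\zeta=dmn\sqrt\tau$. Then some configuration has $x=\psi$, $\|g\|^2\le5n^2$ and $K(g)\le33n^2(\zeta+\kappa)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $n^2$ nonempty intervals and $2n^2$ edges, so~\eqref{eq:K} has at most $3n^2$ terms.

(a) For $e:Y\to Y'$, project the hidden factor of $g_e^+$ onto $V_Y$ and that of $g_e^-$ onto $V_{Y'}$. Regard the results $\bar g_e^\pm$ as vectors in $F_{[n]}$. This does not increase norms, and $\langle g_e^+|T_eg_e^-\rangle=\langle\bar g_e^+|\bar g_e^-\rangle$. The terms of~\eqref{eq:K} are therefore at least the squared norms of the respective vectors
\[
\bar g_e^+-\bar g_e^-,\qquad\sum_{e\text{ into }Y}\bar g_e^--\sum_{e\text{ out of }Y}\bar g_e^+,\qquad\sum_{e\text{ into }\emptyset}\bar g_e^--x.
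\]
All these vectors add up to $s-x$, where $s=\sum_{e\text{ out of }[n]}\bar g_e^+\in V_{[n]}=\mathbb C\psi$. Both bounds follow from the Cauchy--Schwarz inequality.

(b) The Schmidt decomposition of $\psi$ shows that every operator $O$ on $F_{Y^c}$ satisfies
\begin{equation}
\|(1-P_Y)O\psi\|\le\sqrt\tau\,\|O\|_2.
\label{eq:trunc}
\end{equation}
Take the operators $O_e$ for $\phi$, and set $g_e^+=P_YO_e\psi$, $g_e^-=P_{Y'}O_e\psi$ and $x=\psi$. Viewing $O_e$ as an operator on $F_{(Y')^c}$ multiplies its Hilbert--Schmidt norm by $\sqrt d$. By~\eqref{eq:trunc}, both $g_e^\pm$ are within $\zeta$ of $O_e\psi$, which is within $\kappa$ of the exact flow $O_e\phi$.

Each edge term is thus at most $4\zeta^2$. A nonempty interval meets at most four edges, so its term is at most $16(\zeta+\kappa)^2$. There are $2n$ edges into $\emptyset$ and $P_\emptyset=1$, so the last term is at most $(2n+1)^2\kappa^2\le9n^2\kappa^2$. These bounds add up to at most $33n^2(\zeta+\kappa)^2$. Finally, $g$ has at most $4n^2+1$ components, each of norm at most one.
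\end{proof}

All the residuals in part (a) are measured in the same space $F_{[n]}$. This is why the errors add over the polynomially many edges rather than over the exponentially many paths.

\section{Learning the Harmony Operator}
\label{sec:learning}

The hidden space~\eqref{eq:ideal} has polynomial dimension when $\tau$ is inverse polynomial. However, we have no description of its vectors, and the spectra of the $\rho_Y$ may be degenerate. We first show how to act on this space using copies of $\psi$, and then how to introduce coordinates on the part of it that matters.

\subsection{Quantum access to the hidden space}

We use three standard tools. First, controlled $e^{-i\rho t}$ with $t\ge1$ can be implemented to diamond-norm error $\eta$ from $O(t^2/\eta)$ copies of $\rho$, with polynomially many gates per copy~\cite{lmr,kimmel}. Second, suppose a Hermitian operator of polynomial norm has no eigenvalue within $\gamma$ of a threshold. Then phase estimation implements the controlled reflection about its spectral subspace above the threshold, to error $\eta$, with evolution time polynomial in $1/\gamma$ and $1/\eta$~\cite{kitaev}. Third, given a controlled block encoding of a Hermitian contraction $G$, controlled $e^{\pm iG}$ can be implemented to error $\eta$ with $O(\log(1/\eta))$ calls~\cite{low}.

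Let $G_1,\ldots,G_M$ list the operators $T_{e,a}+T_{e,a}^\dagger$ and $i(T_{e,a}-T_{e,a}^\dagger)$ from~\eqref{eq:ideal}. There are $M\le4dn^2$ of them. They are Hermitian contractions, because $T_{e,a}$ maps one summand of $\cV$ into an orthogonal one.

\begin{lemma}
\label{lem:access}
Let $0<\tau_0<1/2$ and $0<\delta<1$, and draw $\tau$ uniformly from $[\tau_0,2\tau_0]$. With probability at least $1-\delta$ the following holds. For all $k$, controlled $e^{\pm iG_k}$ and a controlled block encoding of $G_k$ can be implemented to any diamond-norm error $\eta$, using $\mathrm{poly}(n,d,1/\tau_0,1/\delta,1/\eta)$ gates and copies of $\psi$.
\end{lemma}
\begin{proof}
The states $\rho_Y$ of the nonempty intervals have at most $2n^2/\tau_0$ eigenvalues above $\tau_0/2$ in total. With probability at least $1-\delta$, no eigenvalue lies within $\delta\tau_0^2/(4n^2)$ of $\tau$.

The space $\cV$ is a subspace of the Fock space of the $n$ roles, and $Y$ can be read coherently from the occupations. A copy of $\psi$ supplies a copy of any $\rho_Y$. The first two tools then give a controlled reflection about the range of $P=\bigoplus_YP_Y$, and hence a block encoding of $P$. Each $G_k$ equals $P(b+b^\dagger)P$ or $iP(b-b^\dagger)P$, where $b:F_{Y'}\to F_Y$ binds one given letter. So $G_k$ has an efficient block encoding, and the third tool applies.
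\end{proof}

\subsection{Coordinates for the hidden space}

We name vectors of $\cV$ by random circuits that reach them from the vacuum. The dominant eigenspace of the resulting ensemble is almost invariant. Passing from an almost invariant positive operator to an almost invariant spectral projector is a standard device that goes back to Connes~\cite{connes}.

\begin{lemma}
\label{lem:coord}
Let $G_1,\ldots,G_M$ be Hermitian contractions on a space $\cV$ of dimension at most $N$, and let $\Omega\in\cV$ be a unit vector. Suppose we can prepare $\Omega$ and apply controlled $e^{\pm iG_k}$ and controlled block encodings of $G_k$. For $0<\eta,\delta<1$, an algorithm running in time $\mathrm{poly}(N,M,1/\eta,1/\delta)$ outputs $R\times R$ matrices $\hat G_k$ and a vector $\hat\Omega\in\mathbb C^R$ with the following property. With probability at least $1-\delta$ there is a partial isometry $J:\mathbb C^R\to\cV$ such that, with $\Pi=JJ^\dagger$, all of
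\[
\|[\Pi,G_k]\|,\qquad\|\Omega-\Pi\Omega\|,\qquad\|\hat G_k-J^\dagger G_kJ\|,\qquad\|\hat\Omega-J^\dagger\Omega\|
\]
are at most $\eta$.
\end{lemma}
\begin{proof}
Put $U_k=e^{iG_k}$. One step of a random walk does nothing with probability $1/2$, and otherwise applies a uniformly random $U_k^{\pm1}$. The averaged step is the channel
\[
\Phi(X)=\frac X2+\frac1{4M}\sum_k\big(U_kXU_k^\dagger+U_k^\dagger XU_k\big).
\]
It is self-adjoint for the Hilbert--Schmidt inner product, with spectrum in $[0,1]$. After $2t$ steps from $\Omega$ the mean state is $\omega=\Phi^{2t}(\kb\Omega)$. It satisfies
\begin{equation}
\frac1{4M}\sum_k\|[U_k,\omega]\|_2^2=\Tr\big[\omega\,(\omega-\Phi(\omega))\big]\le\max_{0\le z\le1}z^{4t}(1-z)\le\frac1{4t}.
\label{eq:comm}
\end{equation}

The walk also retains weight on its starting point. For a unit vector $y\in\cV$, put $\alpha=\Phi^t(\kb y)$ and $\beta=\Phi^t(\kb\Omega)$. Since channels do not decrease fidelity,
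\begin{equation}
\bra y\omega\ket y=\Tr(\alpha\beta)=\|\sqrt\alpha\sqrt\beta\|_2^2\ge\frac{\|\sqrt\alpha\sqrt\beta\|_1^2}{N}\ge\frac{|\langle y|\Omega\rangle|^2}{N}.
\label{eq:return}
\end{equation}

Sample $R$ independent walks of $2t$ steps and record their gate sequences. Let $v_1,\ldots,v_R$ be their endpoints, let $Z$ have columns $v_r/\sqrt R$, and put $\tilde\omega=ZZ^\dagger$. Then $\mathbb E\|\tilde\omega-\omega\|_2^2\le1/R$. So $\|\tilde\omega-\omega\|_2\le\sigma:=\sqrt{3/(\delta R)}$, except with probability $\delta/3$.

Put $\lambda_0=\eta^2/(3N)$ and $\gamma=\delta\lambda_0/(6N)$, and draw $\lambda$ uniformly from $[\lambda_0,2\lambda_0]$. Except with probability $\delta/3$, no eigenvalue of $\tilde\omega$ is within $\gamma$ of $\lambda$. Let $\Pi$ be the spectral projector of $\tilde\omega$ above $\lambda$.

Comparing matrix entries in an eigenbasis of $\tilde\omega$ gives $\|[U_k,\Pi]\|_2\le\|[U_k,\tilde\omega]\|_2/(2\gamma)$. Comparing them in an eigenbasis of $G_k$ gives $\|[G_k,\Pi]\|_2\le2\|[U_k,\Pi]\|_2$, because $|z-z'|\le2|e^{iz}-e^{iz'}|$ on $[-1,1]$. With~\eqref{eq:comm} we obtain
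\[
\|[G_k,\Pi]\|\le\frac{\sqrt{M/t}+2\sigma}{\gamma}.
\]
Applying~\eqref{eq:return} to unit vectors in $\ker\Pi$ gives $\|\Omega-\Pi\Omega\|^2\le N(2\lambda_0+\sigma)$. Polynomially large $t$ and $R$ therefore give the first two bounds.

Let $\Gamma=Z^\dagger Z$. Let $h(z)$ equal $0$ for $z\le\lambda-\gamma$, equal $z^{-1/2}$ for $z\ge\lambda+\gamma$, and be linear in between. Then $J=Zh(\Gamma)$ is a partial isometry with $JJ^\dagger=\Pi$, and
\[
J^\dagger G_kJ=h(\Gamma)\,Z^\dagger G_kZ\,h(\Gamma),\qquad J^\dagger\Omega=h(\Gamma)\,Z^\dagger\Omega.
\]
Hadamard tests on the recorded gate sequences estimate all entries of $\Gamma$, $Z^\dagger G_kZ$ and $Z^\dagger\Omega$ to any inverse-polynomial accuracy, with total failure probability $\delta/3$. The maximum and the Lipschitz constant of $h$ are polynomial. Moreover $\|h(\Gamma)-h(\Gamma')\|_2\le\operatorname{Lip}(h)\|\Gamma-\Gamma'\|_2$ for Hermitian matrices. Substituting the estimates, with that of $\Gamma$ made Hermitian, gives the last two bounds.
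\end{proof}

\subsection{Quantum complexity of learning linear languages}

\begin{theorem}
\label{thm:main}
Let $0<\epsilon\le1/4$ and $0<\delta<1$. Let $\psi\in F_{[n]}$ be a unit vector within distance $\sqrt\epsilon/(160n^3)$ of the sentence state of a weighted linear grammar with at most $m$ nonterminals. There is a quantum algorithm that is given $n,d,m,\epsilon,\delta$ and uses $\mathrm{poly}(n,d,m,1/\epsilon,1/\delta)$ time and copies of $\psi$. It outputs a classical description of a Harmony operator $\cH$ as in Definition~\ref{def:K}. With probability at least $1-\delta$:
\begin{enumerate}
\item The largest eigenvalue of $\cH$ is simple and exceeds the next one by at least $\epsilon/(24n^4)$.
\item The sentence component $x$ of the unit principal eigenvector satisfies $\|x\|^2\ge1/(8n^2)$ and $|\langle\psi|x\rangle|^2\ge(1-\epsilon)\|x\|^2$.
\item From the description of $\cH$ one can compute a polynomial-size circuit that uses no further examples and prepares a state $\varrho$ with $\bra\psi\varrho\ket\psi\ge1-2\epsilon$.
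\end{enumerate}
\end{theorem}
\begin{proof}
Set
\[
\kappa=\frac{\sqrt\epsilon}{160n^3},\qquad\tau_0=\frac12\Big(\frac{\kappa}{dmn}\Big)^2,\qquad\mu=\frac{\epsilon}{3n^2},\qquad\xi=\frac{\mu}{30n^2}.
\]
The algorithm has three steps.
\begin{enumerate}
\item[(A)] Draw $\tau$ uniformly from $[\tau_0,2\tau_0]$. This fixes $\cV$ and $T$ in~\eqref{eq:ideal}, with $\dim\cV\le1+n^2/\tau_0$.
\item[(B)] Run Lemma~\ref{lem:coord} with the operations of Lemma~\ref{lem:access}, at an inverse-polynomial accuracy $\eta$ chosen below. Combine the $\hat G_k$ in pairs to obtain matrices $\hat T_{e,a}$ within $\eta$ of $J^\dagger T_{e,a}J$.
\item[(C)] Output $\cH=\mu\Pi_{\rm sent}-\hat K$, where $\hat K=K[\hat T,\hat\Omega]$ has hidden space $\mathbb C^R$.
\end{enumerate}
We allow failure probability $\delta/3$ in each of the two lemmas, and total diamond-norm error $\delta/3$ in the implemented operations. The resources are polynomial. We now assume that the conclusions of both lemmas hold.

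\emph{Comparing the learned and ideal penalties.} Let $K=K[T,\Omega]$. Let $K_0$ be the penalty operator with hidden space $\operatorname{ran}\Pi$ and parameters $\Pi T_{e,a}\Pi$ and $\Pi\Omega$. It is clear from~\eqref{eq:K} that changing every parameter by at most $\eta$ changes the penalty operator by $O(nd\eta)$ in norm.

In $K$, replace $T_{e,a}$ by $\Pi T_{e,a}\Pi+(1-\Pi)T_{e,a}(1-\Pi)$ and $\Omega$ by $\Pi\Omega$. The result is a direct sum $K_0\oplus K_1$, where $K_1$ acts on the edge sectors with hidden factor $\ker\Pi$. In $\hat K$, replace $\hat T_{e,a}$ by $J^\dagger T_{e,a}J$ and $\hat\Omega$ by $J^\dagger\Omega$. After $J$ is used to identify $(\ker J)^\perp$ with $\operatorname{ran}\Pi$, the result is $K_0\oplus K_2$, where $K_2$ acts on the edge sectors with hidden factor $\ker J$.

Compressions of the $T_e$ are contractions, so $K_1,K_2\ge0$. In both sums the sentence component belongs to the block $K_0$. Choose $\eta$ so that
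\begin{equation}
\|K-K_0\oplus K_1\|\le\frac{\xi}{20n^2},\qquad\|\hat K-K_0\oplus K_2\|\le\frac{\xi}{20n^2}.
\label{eq:close}
\end{equation}

Given a configuration $g$ for $\hat K$, apply Lemma~\ref{lem:ideal}(a) to its projection onto the common block. By~\eqref{eq:close} and $K_2\ge0$, there is $s\in\mathbb C\psi$ with
\begin{equation}
\|s\|\le\sqrt2\|g_{\rm top}\|,\qquad\|x-s\|^2\le3n^2\big(\hat K(g)+\xi\|g\|^2\big).
\label{eq:sound}
\end{equation}
In particular $\hat K+\xi\ge0$.

In the other direction, our choice of $\tau$ gives $\zeta\le\kappa$. The configuration of Lemma~\ref{lem:ideal}(b) then has $K(g)\le132n^2\kappa^2\le\xi/2$. Project it onto the common block. By~\eqref{eq:close} and $K_1\ge0$, we obtain a configuration $g^\ast$ for $\hat K$ with
\begin{equation}
x^\ast=\psi,\qquad\|g^\ast\|^2\le5n^2,\qquad\hat K(g^\ast)\le\xi.
\label{eq:complete}
\end{equation}

\emph{The gap.} Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\cH$. By~\eqref{eq:complete},
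\[
\lambda_1\ge\frac{\mu-\xi}{5n^2}\ge5\xi.
\]
Now let $g$ be a unit vector in the hyperplane $\langle\psi|x\rangle=0$. Then $\|x\|\le\|x-s\|$, so~\eqref{eq:sound} gives $\mu\|x\|^2\le\epsilon(\hat K(g)+\xi)\le\hat K(g)+\xi$. The Harmony of $g$ is thus at most $\xi$, and the min--max principle gives $\lambda_2\le\xi$. The gap is at least $4\xi\ge\epsilon/(24n^4)$.

\emph{The principal eigenvector.} For the unit principal eigenvector $g$,
\[
\mu\|x\|^2=\lambda_1+\hat K(g)\ge4\xi+\big(\hat K(g)+\xi\big).
\]
Both terms on the right are nonnegative. The first gives $\|x\|^2\ge4\xi/\mu\ge1/(8n^2)$. The second, together with~\eqref{eq:sound}, gives $\|x-s\|^2\le3n^2\mu\|x\|^2=\epsilon\|x\|^2$. Since $s\in\mathbb C\psi$, this proves the second claim.

\emph{Generation.} Because $\epsilon\le1/4$, we have $\|s\|\ge\|x\|/2$, and hence $\|g_{\rm top}\|^2\ge\|x\|^2/8\ge1/(64n^2)$. The two top sectors have total dimension $2R$. Prepare a uniformly random basis state in them. Use phase estimation on $\cH$ to test whether the Harmony exceeds $3\xi$, and then measure $\Pi_{\rm sent}$. This is efficient because $\cH$ is an explicit sum of polynomially many bounded few-body terms and has no eigenvalue in $(\xi,5\xi)$.

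Both tests succeed with probability at least $1/(1024Rn^4)$, and they then leave the visible roles in the state $x/\|x\|$. Polynomially many attempts, at inverse-polynomial precision, bring the failure probability and implementation error below $\epsilon$ in total. This proves the third claim.
\end{proof}

Coherent examples are needed for this result, under a standard assumption. For a secret $z\in\{0,1\}^{n-1}$ and a constant $0<p<1/2$, the state proportional to
\[
\sum_u\ket u\big(\sqrt{1-p}\,\ket{z\cdot u}+\sqrt p\,\ket{1\oplus z\cdot u}\big)
\]
comes from a linear grammar with $O(n)$ nonterminals. Measuring it gives the noisy parity samples used in Ref.~\cite{kearns}. Applying Hadamard gates first gives the string $(z,1)$ with probability $(\sqrt{1-p}-\sqrt p)^2/2$, as in Ref.~\cite{cross}. An algorithm that achieved Theorem~\ref{thm:main} from measured sentences would therefore solve noisy parity in quantum polynomial time.

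\section{Conclusion}

We have shown that a gapped Harmony operator for any weighted linear grammar can be learned in polynomial time from copies of its sentence state. The training uses no Gibbs states and no non-convex optimization. Its parameters are overlaps between dominant eigenspaces of neighboring intervals. The grammar enters the analysis only through Theorem~\ref{thm:flow}, so the same algorithm learns every pure state that has a flow with the bounds stated there.

The result falls short of a polynomial-time algorithm for all context-free grammars. A branching derivation leaves several intervals empty at once, and our proof relies on there being only one. We also do not handle data that are far from the class, or the state $\sum_w\sqrt{p(w)}\ket w$ of an ambiguous probabilistic grammar, whose amplitudes are not sums over derivations. The degree of our polynomial is large, and we have not tried to reduce it.

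Finally, the learned model generates sentences on a quantum computer, but we do not know how to compute from it the amplitude of a given sentence to relative accuracy. It would be valuable to know whether a classical grammar can be extracted from the learned Harmony operator in polynomial time.

\end{document}
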